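\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cleveref}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\W}{\mathcal W}
\newcommand{\Fq}{\mathbb F_q}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\hit}{hit}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\crefname{equation}{Eq.}{Eqs.}
\crefname{section}{Sec.}{Secs.}
\crefname{theorem}{Theorem}{Theorems}
\crefname{proposition}{Prop.}{Props.}
\crefname{corollary}{Cor.}{Cors.}

\begin{document}

\title{Sharp Limits of QUBO Formulations\\ for Kernel $k$-Medoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic Unconstrained Binary Optimization~(QUBO) lets an Ising machine select $k$ prototypes with one bit per data point.
Gerlach, M\"ucke and Bauckhage showed that the QUBO for density matching belongs to the family of heuristic QUBOs for kernel $k$-medoids.
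We determine how close any formulation of this kind can come to $k$-medoids itself, measured by the total similarity of the data to their nearest prototypes.
With the best weighting parameter, the known family guarantees exactly $1/k$ of the optimum.
A data-dependent kernel raises this to $1/2$.
As $k$ grows, no QUBO that treats the data independently of their order guarantees more, however its coefficients are computed.
Higher-order couplings reach $1-1/e$ in the limit, but no formulation of degree $o(\log k)$ exceeds this constant, which the classical greedy algorithm already attains.
The lower bounds come from finite geometry, need no complexity assumption and hold for a perfect solver.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Hard Vector Quantization~(VQ) summarizes $n$ data points by a codebook of $k$ of them.
In $k$-medoids~\cite{kaufman}, a codebook is judged by how close each point is to its nearest prototype.
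Quantum annealers and other Ising machines do not evaluate such nearest-prototype objectives directly.
They solve QUBO problems
\begin{equation*}
\min_{\vec z\in\{0,1\}^n}\vec z^\top\mat Q\vec z\;,
\end{equation*}
and as bits are scarce, it is attractive to use only the $n$ bits that say which points are selected.

Two such QUBOs are known from $k$-medoids-based VQ~(MED-VQ)~\cite{bauckhage2019} and from VQ based on Kernel Density Estimation~(KDE-VQ)~\cite{bauckhage2020}.
Gerlach, M\"ucke and Bauckhage~\cite{gerlach} proved that, for normalized kernels, the second is the first with weighting parameter $\gamma=2k/n$, and proposed principled tuning of $\gamma$ as a next step.
Their theorem relates two quadratic objectives.
It leaves open how far a better weight, a better kernel or a different QUBO could extend the connection to the $k$-medoids objective.

Hardness of approximation does not answer this question, because the solver is allowed to solve an NP-hard problem.
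We answer it for all \emph{equivariant} formulations, meaning that reordering the data reorders the coefficients in the same way.
Some such condition is necessary, since one could otherwise find an optimal codebook first and write it on the diagonal of $\mat Q$.
We make three contributions:
\begin{itemize}
\item The MED-VQ family guarantees exactly $1/k$ of the optimal total similarity, even if $\gamma$ and a radial distance are chosen in hindsight (\cref{theo:med}).
\item The best guarantee of an equivariant QUBO is $1/2+o(1)$ as $k\to\infty$. KDE-VQ attains $1/2$ with a kernel computable in polynomial time (\cref{theo:positive,theo:half}, \cref{cor:kde}).
\item Degrees $2,4,6,\dots$ achieve $1/2$, $5/8$, $91/144,\dots$, with limit $1-1/e$. No degree $o(\log k)$ asymptotically beats this limit, even if a random minimizer is returned (\cref{theo:positive,theo:barrier}).
\end{itemize}
After reviewing earlier work in \cref{sec:related}, we fix the model in \cref{sec:background}.
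\Cref{sec:guarantees} analyzes specific formulations and \cref{sec:limits} proves the general limits.
\Cref{sec:discussion} discusses their scope and \cref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The weights of the QUBO in~\cite{bauckhage2019} are studied in~\cite{sijpesteijn}.
In~\cite{zheng}, the same model is used for graph clustering, and the experiments show that lower energy need not give a better partition.
Quadratic reformulations with auxiliary variables are studied in~\cite{anthony}, and approximate quadratizations in~\cite{dragoi}.
For the objective considered here, greedy selection attains $1-1/e$~\cite{cornuejols}, and improving this constant is NP-hard for the underlying maximum coverage problem~\cite{feige}.

Symmetry as a source of unconditional lower bounds for formulations goes back to Yannakakis~\cite{yannakakis}.
The closest QUBO result we know is~\cite{osorio}, where symmetry obstructs quadratic energies whose minimizers are exactly the strongly regular graphs with given parameters.
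It concerns exact representation and not approximation ratios.

It is known that intersections of few sets say little about the size of a union~\cite{linial,bogdanov}.
That does not suffice here, because each coefficient of a formulation may depend on the whole dataset.
We need codebooks whose small subsets are matched by actual symmetries, as in Wielandt's closures of permutation groups~\cite{wielandt} and the parity gadgets of~\cite{cfi}.
Our main construction starts from the two classes of maximal singular subspaces of a quadric, whose intersection sizes have equal low moments, as shown by Poonen and Rains~\cite[Prop.~2.22]{poonen}.
Our positive result combines the Bonferroni inequalities with pipage rounding~\cite{ageev,calinescu}.

\section{Background}
\label{sec:background}

Vectors and matrices are set in bold, $\vec 1$ is the all-ones vector, and $[n]=\{1,\dots,n\}$.
A \emph{codebook} is a $k$-element subset $\W$ of the dataset $\mathcal D$, where $2\le k<n=|\mathcal D|$.
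We identify it with its indicator vector $\vec z$.

\subsection{Kernel $k$-Medoids}

An \emph{instance} is the matrix $\mat K$ of a Mercer kernel with $K(\vec x,\vec x)=1$ and values in $[0,1]$.
Our lower bounds use only Radial Basis Function~(RBF) kernels $K(\vec x,\vec y)=\exp(-\eta\|\vec x-\vec y\|^2)$.
For the distance $D=1-K$ of~\cite{gerlach}, the $k$-medoids cost of $\W$ is $n-F(\W)$, where
\begin{equation*}
F(\W)=\sum_{\vec x\in\mathcal D}\max_{\vec w\in\W}K(\vec x,\vec w)\;.
\end{equation*}
We write $F^*$ for the maximum of $F$ over codebooks.
MED-VQ and KDE-VQ instead minimize, respectively,
\begin{align}
&-\vec z^\top\mat D\vec z+\gamma(\mat D\vec 1)^\top\vec z\;,\quad\gamma>0\;,\label{eq:med}\\
&\vec z^\top\mat K\vec z-\tfrac{2k}{n}(\mat K\vec 1)^\top\vec z\label{eq:kde}
\end{align}
over codebooks.
For $D=1-K$ and $\gamma=2k/n$, the two problems are equivalent~\cite[Cor.~1]{gerlach}.

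\subsection{Equivariant Formulations}

A \emph{formulation of degree $r\ge2$} assigns to $\mat K$ and $k$ an energy
\begin{equation*}
E(\vec z)=\sum_{T\subseteq[n],\ |T|\le r}c_T(\mat K,k)\prod_{i\in T}z_i\;.
\end{equation*}
It is \emph{equivariant} if $c_{\pi(T)}(\mat K',k)=c_T(\mat K,k)$ whenever $\pi$ is a permutation with $K'_{\pi(i)\pi(j)}=K_{ij}$ for all $i,j$.
Nothing else is required of the coefficients.
In particular, \cref{eq:med,eq:kde} remain equivariant under any rule that derives a weight or a new kernel from $\mat K$ without using the order of the data.

The \emph{ground states} are the codebooks of least energy.
They are the unconstrained minimizers once a large multiple of $(\vec 1^\top\vec z-k)^2$ is added, so penalties play no further role.
The \emph{guarantee} of a formulation is the infimum of $F(\W)/F^*$ over all instances and all ground states $\W$.
Let $\rho_r(k)$ be the supremum of the guarantees of equivariant formulations of degree $r$.

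\subsection{From Set Systems to Datasets}

A \emph{set system} consists of a finite set $V$ of \emph{sites} and a finite nonempty list $\Omega$ of subsets of $V$, with repetitions allowed.
For $S\subseteq V$, let $\cov(S)$ be the fraction of entries of $\Omega$ that meet $S$.

\begin{proposition}\label{prop:embed}
For every set system, $k$ and $\varepsilon>0$, there are $s>k$, $C>0$ and an RBF instance with one point per site and $s$ \emph{clients} per entry of $\Omega$, such that every codebook satisfies
\begin{equation*}
|F(\W)/C-\cov(\W\cap V)|\le\varepsilon\;.
\end{equation*}
With $P=2|V|+1$, distinct points have squared distance
\begin{itemize}
\item $2$ for two sites,
\item $P-1$ for a site $v$ and a client of $A$ if $v\in A$, and $P+1$ if $v\notin A$,
\item $2P-2|A\cap A'|$ for clients of $A$ and $A'$.
\end{itemize}
\end{proposition}
\begin{proof}
Give every point its own coordinate.
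Place site $v$ at the unit vector $\vec e_v$ and a client $x$ of $A$ at $\sum_{v\in A}\vec e_v+\sqrt{P-|A|}\,\vec e_x$.
This gives the stated squared distances, and those between clients are at least $P+1$.

Put $\kappa=e^{-\eta(P-1)}$ and $C=\kappa s|\Omega|$.
An unselected client of $A$ contributes $\kappa$ to $F$ if $A$ meets $\W$, and at most $\kappa e^{-2\eta}$ otherwise.
Selected clients contribute $1$ and sites at most $1$.
Hence
\begin{equation*}
0\le F(\W)/C-\cov(\W\cap V)\le e^{-2\eta}+(k+|V|)/C\;.
\end{equation*}
Choose first $\eta$ and then $s$ large.
\end{proof}

\section{Guarantees for MED and KDE}
\label{sec:guarantees}

We first show that tuning the existing family gives no more, in the worst case, than selecting one good prototype.

\begin{theorem}\label{theo:med}
On every instance, the ground states of \cref{eq:med} with $D=1-K$ and sufficiently large $\gamma$ satisfy $F\ge F^*/k$.
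Conversely, for all $k$ and $\varepsilon>0$, there is an RBF instance on which all ground states satisfy $F\le(1/k+\varepsilon)F^*$, for every $\gamma>0$ and every $D$ that is a strictly increasing function of the Euclidean distance.
\end{theorem}
\begin{proof}
For large $\gamma$, a ground state maximizes $(\mat K\vec 1)^\top\vec z$.
It thus contains a point with the largest row sum $R$ of $\mat K$, and $F\ge R\ge F^*/k$.

For the converse, let $\ell>k$.
The sites are $k$ \emph{blocks} of size $\ell$ that partition $[k\ell]$, and all $(\ell+1)$-subsets of $[\ell+k+1]$, called \emph{decoys}.
For each $i\in[k\ell]$, the list $\Omega$ contains the set $A_i$ of sites that contain $i$.
Apply \cref{prop:embed}.

Suppose $\W$ contains a block.
Its clients belong to at most $k-1$ indices $i$.
At least $\ell+2>k$ decoys avoid these indices, and one of them is not in $\W$.
Exchange the block for this decoy.
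No distance within the codebook decreases.
The decoy has $s$ more near clients than the block, so its row sum in $\mat D$ is strictly smaller, and the energy drops.

Ground states therefore contain no block and have coverage at most $(\ell+k+1)/(k\ell)$, while the blocks have coverage $1$.
Take $\ell$ large and the error in \cref{prop:embed} small.
\end{proof}

A much better formulation is obtained by truncating inclusion--exclusion and damping each term according to a linear relaxation.

\begin{theorem}\label{theo:positive}
For every even $r$ and every $k$,
\begin{equation*}
\rho_r(k)\ge\alpha_r:=\sum_{j=1}^r\frac{(-1)^{j+1}}{j!}\;.
\end{equation*}
For fixed $r$ and rational $\mat K$, the formulation is computable in polynomial time.
\end{theorem}
\begin{proof}
For each $\vec x$, let $t_1<t_2<\cdots$ be the positive values of $K(\vec x,\cdot)$ on $\mathcal D$, and let $t_0=0$.
Give the set $A=\{\vec w:K(\vec x,\vec w)\ge t_j\}$ the weight $\omega_A=t_j-t_{j-1}$.
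Summing over this list of at most $n^2$ sets,
\begin{equation*}
F(\W)=\sum_A\omega_A\min(1,|A\cap\W|)\;.
\end{equation*}
Write $y(A)=\sum_{i\in A}y_i$.
Among the maximizers of $\sum_A\omega_A\min(1,y(A))$ over $\vec y\in[0,1]^n$ with $\vec 1^\top\vec y=k$, let $\vec y$ be the one of least Euclidean norm.
It is unique, hence equivariant, and is found by a linear and a convex quadratic program.
Its objective value is at least $F^*$.

Set $\theta_A=1/\max(1,y(A))$ and
\begin{align*}
p_\theta(c)&=\sum_{j=1}^r(-1)^{j+1}\theta^j\binom cj\;,\\
f(\W)&=\sum_A\omega_A\,p_{\theta_A}(|A\cap\W|)\;.
\end{align*}
The energy $E=-f$ is equivariant and has the coefficients $c_T=\sum_{A\supseteq T}\omega_A(-\theta_A)^{|T|}$ for $1\le|T|\le r$.

For even $d\ge0$, $\theta\in[0,1]$ and integers $c\ge0$, Taylor's theorem gives $\sum_{j=0}^d(-\theta)^j\binom cj\ge(1-\theta)^c$.
With $d=r$, this yields $p_\theta(c)\le\min(1,c)$, so $f\le F$.
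With $d=r-2$, it yields
\begin{multline*}
p_\theta(c+2)-2p_\theta(c+1)+p_\theta(c)\\
=-\theta^2\sum_{j=0}^{r-2}(-\theta)^j\binom cj\le0\;,
\end{multline*}
so $p_\theta$ is concave on the nonnegative integers.

At a fractional point, the multilinear polynomial $f$ equals its expectation under independent Bernoulli variables.
By concavity of $p_\theta$, its mixed second derivatives are nonpositive on $[0,1]^n$, so it is convex along every direction $\vec e_i-\vec e_j$.
We can thus move two fractional coordinates in opposite directions until one is integral, without decreasing $f$.
Starting at $\vec y$ and repeating, we reach a codebook.
Every ground state $\W$ therefore satisfies $F(\W)\ge f(\W)\ge f(\vec y)$.

A concave sequence $h$ obeys $h(c)\le h(0)+c(h(1)-h(0))$, with equality for $c\in\{0,1\}$.
Replacing the Bernoulli variables one at a time by Poisson variables of the same mean hence cannot increase the expectation of $p_{\theta_A}$.
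For a Poisson variable $c$ of mean $u$, the expectation of $\binom cj$ is $u^j/j!$.
With $B(u)=\sum_{j=1}^r(-1)^{j+1}u^j/j!$, we get
\begin{equation*}
f(\vec y)\ge\sum_A\omega_A\,B\big(\min(1,y(A))\big)\;.
\end{equation*}
Finally, $B(0)=0$ and $B''(u)=-\sum_{j=0}^{r-2}(-u)^j/j!\le-e^{-u}$ for $u\ge0$.
So $B(u)\ge\alpha_ru$ on $[0,1]$, and $f(\vec y)\ge\alpha_rF^*$.
\end{proof}

For $r=2$, this formulation fits into the framework of~\cite{gerlach}.
Realizing a quadratic objective by a kernel is also the idea behind the hardness proof in~\cite{kirk}.

\begin{corollary}\label{cor:kde}
If $n\ne2k$, there is a normalized Mercer kernel matrix $\mat K'$, computable from $\mat K$ equivariantly and in polynomial time, such that all ground states of KDE-VQ with $\mat K'$ satisfy $F\ge F^*/2$ for the original kernel.
\end{corollary}
\begin{proof}
Let $c_i,c_{ij}$ be the coefficients from \cref{theo:positive} for $r=2$.
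Put $d_i=\sum_{j\ne i}c_{ij}$ and $u_i=(nc_i+kd_i)/(4k-2n)$.
Let $\mat H$ have zero diagonal and off-diagonal entries $c_{ij}/2+u_i+u_j$.
On codebooks,
\begin{align*}
\vec z^\top\mat H\vec z&=\textstyle\sum_{i<j}c_{ij}z_iz_j+2(k-1)\vec u^\top\vec z\;,\\
(\mat H\vec 1)_i&=d_i/2+(n-2)u_i+\vec 1^\top\vec u\;.
\end{align*}
Since $(4k/n-2)u_i-kd_i/n=c_i$, inserting $\mat H$ into \cref{eq:kde} gives $E$ up to a constant.
The matrix $\mat K'=\mat I+\mat H/(1+\|\mat H\|_F)$ is positive definite, has unit diagonal and gives the same ground states.
\end{proof}

\section{Limits of Equivariant Formulations}
\label{sec:limits}

Let $G$ be a group of \emph{symmetries} of a set system, that is, permutations of $V$ that preserve $\Omega$ with multiplicities.
A map $\sigma:S\to V$ with $S\subseteq V$ is \emph{$r$-local} if it agrees with some element of $G$ on each subset of at most $r$ elements.
Such a map preserves the energy of a codebook of sites, but may change its coverage.

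In $k$-medoids, however, clients can be selected too.
A formulation could select one client to break the symmetry and use it as a pointer to good sites.
Taking many independent coordinates prevents this.

\begin{proposition}\label{prop:lift}
Suppose some set of at most $k$ sites has coverage at least $\nu>0$.
\begin{enumerate}
\item[(a)] If every $S\subseteq V$ with $|S|\le k$ has an $r$-local map $\sigma$ with $\cov(\sigma S)\le\mu$, then $\rho_r(k)\le\mu/\nu$.
\item[(b)] Let $\tau$ be an $r$-local involution of $V$ with $\cov(S)+\cov(\tau S)\le2\mu$ whenever $|S|\le k$.
For each $\varepsilon>0$, there is an RBF instance such that, for every equivariant formulation of degree $r$, at least a fraction $1-\varepsilon$ of the codebooks on each energy level satisfy $F\le(\mu/\nu+\varepsilon)F^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
Form the set system with sites $V^M$ and one entry $\{\vec v:v_j\in A\}$ for each $(j,A)\in[M]\times\Omega$.
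The coverage of a set of sites is the average coverage of its $M$ projections.
Repeating the good set in all coordinates gives at most $k$ sites of coverage at least $\nu$, which we pad to a codebook after applying \cref{prop:embed}.

By the distance formulas, each $(g_1,\dots,g_M)\in G^M$ induces a distance-preserving permutation of the dataset.
We may take it to fix the clients of coordinate $j$ whenever $g_j$ is the identity.

Consider a codebook $\W$, and let $J$ be the set of coordinates of its clients, so $|J|\le k$.
For each $j\notin J$, choose an $r$-local map on the $j$th projection of the sites of $\W$.
Let $\Sigma$ apply these maps coordinatewise, leaving the clients and the coordinates in $J$ unchanged.
On every $T\subseteq\W$ with $|T|\le r$, the map $\Sigma$ agrees with one of the distance-preserving permutations above.
As $r\ge2$, it is injective, and equivariance gives $c_{\Sigma(T)}=c_T$.
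Hence $\Sigma(\W)$ is a codebook with the same energy as $\W$.

For (a), start with a ground state and use the maps from the assumption.
The result is a ground state of coverage at most $\mu+k/M$.
Let $M$ grow and the embedding error vanish.

For (b), the group $\{\mathrm{id},\tau\}^{[M]\setminus J}$ acts on the codebooks with a given set of clients, and each energy level is a union of such orbits.
The coverage of a uniform element of an orbit is an average of $M$ independent variables in $[0,1]$, and its mean is at most $\mu+k/M$.
By Hoeffding's inequality, it exceeds $\mu+k/M+\delta$ with probability at most $e^{-2\delta^2M}$.
Choose $\delta$ small, then $M$ large, then the embedding error small.
\end{proof}

\subsection{Quadratic Formulations}

For QUBOs, we use the classical contrast between a line and a conic in a finite projective plane.

\begin{theorem}\label{theo:half}
For every prime power $q\ge k-1$,
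\begin{equation*}
\frac12\le\rho_2(k)\le\frac{k(q+1)-\binom k2}{kq+1}\;.
\end{equation*}
In particular, $\rho_2(k)\to1/2$ as $k\to\infty$.
\end{theorem}
\begin{proof}
The left inequality is \cref{theo:positive}.
Let $V$ and $\Omega$ be the points and lines of the projective plane over $\Fq$.
The group $G=\mathrm{PGL}(3,q)$ is transitive on ordered pairs of distinct points, so every injection is $2$-local.

Each point lies on $q+1$ lines, so $k$ collinear points meet $kq+1$ lines.
The conic $\{(1:t:t^2):t\in\Fq\}\cup\{(0:0:1)\}$ has $q+1$ points, no three of them collinear.
Any $k$ of them meet exactly $k(q+1)-\binom k2$ lines.
Inject each $S$ into the conic and apply \cref{prop:lift}(a).
For the limit, the prime number theorem provides primes $q\ge k$ with $q/k\to1$.
\end{proof}

Already for $k=8$ and $q=7$, the bound is $12/19<1-1/e$.

\subsection{Higher-Order Formulations}

Cubic terms distinguish a line from a conic, so higher degrees need a different construction.
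It has to limit every codebook, since a formulation may aim at any good one.
We build a grid in which a column is excellent, while no set of similar size does well on average with its transpose.
We then make transposition $r$-local.

For a list $\Xi$ of maps from columns to rows of $[N]^2$ and a set $Z\subseteq[N]^2$, let $\hit(Z)$ be the fraction of $\xi\in\Xi$ whose graph $\{(\xi(j),j):j\in[N]\}$ meets $Z$.
A full column has $\hit=1$.

\begin{proposition}\label{prop:grid}
For each $N$, there is a finite list $\Xi$ such that all $Z\subseteq[N]^2$ satisfy
\begin{equation*}
\frac{\hit(Z)+\hit(Z^\top)}2\le1-\frac2e+\frac{|Z|}{eN}+6N^{-1/3}\;.
\end{equation*}
\end{proposition}
\begin{proof}
Draw $h=\lceil N^{1/3}\rceil$ rows $i_1,\dots,i_h$ independently and uniformly.
For each column $j$, independently draw a uniform $a\in[h]$ and set $\xi(j)=i_a$.
Let $\Xi$ list all outcomes.

The claim is trivial if $|Z|>2N$, so assume otherwise.
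Call a row or column \emph{heavy} if it contains more than $N^{2/3}$ cells of $Z$, and \emph{light} if not.
There are at most $2N^{1/3}$ heavy rows, so one is drawn with probability at most $2hN^{-2/3}\le4N^{-1/3}$.
Let $Z'$ be $Z$ without its heavy rows.
Then $\hit(Z)\le\hit(Z')+4N^{-1/3}$.

Let $p_j$ be the fraction of $a\in[h]$ with $(i_a,j)\in Z'$.
Let $P_1$ and $P_0$ be the sums of $p_j$ over the heavy and the light columns, respectively, and put $\Delta=\frac12\sum_{j\text{ light}}p_j^2$.
Given the drawn rows, the graph misses $Z'$ with probability
\begin{align*}
\prod_j(1-p_j)&\ge\max(0,1-P_1)\,e^{-P_0}-\Delta\\
&\ge(2-2P_1-P_0)/e-\Delta\;.
\end{align*}
The first step uses the union bound for heavy columns and $0\le e^{-p}-(1-p)\le p^2/2$ for light ones.
The second is clear if $P_1>1$, and otherwise follows from $e^{-P_0}\ge(2-P_0)/e$.

A light column has $\mathbb Ep_j\le N^{-1/3}$, so
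\begin{equation*}
\mathbb Ep_j^2\le(1/h+\mathbb Ep_j)\,\mathbb Ep_j\le2N^{-1/3}\,\mathbb Ep_j\;.
\end{equation*}
As $\sum_j\mathbb Ep_j\le2$, we have $\mathbb E\Delta\le2N^{-1/3}$.

Let $n_c$, $n_r$ and $n_0$ count the cells of $Z$ for which only the column, only the row, and neither is heavy.
Then $\mathbb EP_1=n_c/N$ and $\mathbb EP_0=n_0/N$, which gives
\begin{equation*}
\hit(Z)\le1-\frac2e+\frac{2n_c+n_0}{eN}+6N^{-1/3}\;.
\end{equation*}
The same holds for $Z^\top$ with $n_r$ in place of $n_c$.
Average the two bounds and use $n_c+n_r+n_0\le|Z|$.
\end{proof}

We need the following textbook facts~\cite[Chs.~7 and~11]{taylor}.
Let $q$ be odd and let $Q$ be a quadratic form on $\Fq^{2m}$ equivalent to $\sum_{i=1}^mx_iy_i$.
Subspaces on which $Q$ vanishes have dimension at most $m$, and those of dimension $m$ are called \emph{generators}.
\begin{itemize}
\item[(Q1)] The set $\mathcal Q$ of projective points with $Q=0$ has $\ell(q^{m-1}+1)$ elements, where $\ell=(q^m-1)/(q-1)$. The isometry group of $Q$ is transitive on $\mathcal Q$.
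\item[(Q2)] The generators form two classes, and $L,L'$ are in the same class exactly if $m-\dim(L\cap L')$ is even. Isometries of determinant $1$ preserve each class.
\end{itemize}

\begin{theorem}\label{theo:barrier}
For all $r\ge2$ and $k\ge2$,
\begin{equation}\label{eq:barrier}
\rho_r(k)\le1-\frac1e+11\,k^{-1/(3r+9)}\;.
\end{equation}
Moreover, for each $\varepsilon>0$ there is an RBF instance such that, for every equivariant formulation of degree $r$, the ratio $F/F^*$ obeys this bound for at least a fraction $1-\varepsilon$ of the codebooks on each energy level.
\end{theorem}
\begin{proof}
Put $x=k^{1/(r+3)}$.
If $x<4$, the bound exceeds $1$.
Otherwise, Bertrand's postulate gives an odd prime $q\in(x/2,x]$.
Let $m\in\{r+1,r+2\}$ be even and consider
\begin{equation*}
Q(\vec a,\vec b,\mat X)=\vec a^\top\vec b+\det\mat X
\end{equation*}
on $\Fq^{m-2}\times\Fq^{m-2}\times\Fq^{2\times2}$.
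Let $G$ be the group of isometries of determinant $1$.
The involution $\tau(\vec a,\vec b,\mat X)=(\vec a,\vec b,\mat X^\top)$ is an isometry of determinant $-1$.

\emph{Transposition is local.}
The orthogonal complement of at most $r$ vectors has dimension at least $2m-r>m$, so it contains a vector with $Q\ne0$.
The reflection $\sigma$ in that vector fixes the given vectors and has determinant $-1$.
Thus $\tau$ agrees on them with $\tau\sigma\in G$.
Correcting determinants in the same way, (Q1) shows that $G$ is transitive on $\mathcal Q$.

\emph{The set system.}
Let $U=\{(\vec a,\vec 0,\mat 0)\}$, so $U^\perp=\{(\vec a,\vec 0,\mat X)\}$.
A point of $\mathcal Q$ in $U^\perp\setminus U$ has a matrix $\mat X=\vec u\vec w^\top$ of rank one.
Its \emph{cell} is the pair of projective points $(\langle\vec u\rangle,\langle\vec w\rangle)$, read as a row and a column of the grid with $N=q+1$.
Other points have no cell.
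Each cell belongs to $q^{m-2}$ points, and $\tau$ transposes cells.

Let $t=\lfloor k/\ell\rfloor$.
Since $\ell\le q^{r+2}\le k/q$, we have $t\ge q$.
The sites are $V=\mathcal Q\times[t]$, with $G$ and $\tau$ acting on the first component.
Take $\Xi$ from \cref{prop:grid}.
For each $(g,\xi,i)\in G\times\Xi\times[t]$, the list $\Omega$ contains
\begin{equation*}
\{(v,i):gv\text{ has a cell on the graph of }\xi\}\;.
\end{equation*}
Then $G$ acts by symmetries and $\tau$ is $r$-local.
If $Z_{g,i}(S)$ is the set of cells of the points $gv$ with $(v,i)\in S$, then
\begin{equation*}
\cov(S)=\mathbb E_{g,i}\hit(Z_{g,i}(S))\;.
\end{equation*}

\emph{Every set is limited.}
Let $|S|\le k$.
By transitivity, $gv$ is uniform on $\mathcal Q$, so
\begin{equation*}
\frac{\mathbb E_{g,i}|Z_{g,i}(S)|}{N}\le\frac{k}{t\ell}\cdot\frac{Nq^{m-2}}{q^{m-1}+1}\le\Big(1+\frac1q\Big)^2\le1+\frac eq\;.
\end{equation*}
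Also $Z_{g,i}(\tau S)=Z_{\tau g\tau,i}(S)^\top$, and $\tau g\tau$ is uniform on $G$.
\Cref{prop:grid} therefore gives
\begin{equation*}
\frac{\cov(S)+\cov(\tau S)}2\le\mu:=1-\frac1e+7q^{-1/3}\;.
\end{equation*}

\emph{One set is almost perfect.}
Consider the generator $L=\{(\vec a,\vec 0,\vec u\vec e_1^\top):\vec a\in\Fq^{m-2},\vec u\in\Fq^2\}$.
Let $S^*$ consist of all $t$ copies of its $\ell$ points, so $|S^*|\le k$.
By a union bound over these $\ell$ points,
\begin{equation*}
\Pr_g[gL\cap U\ne0]\le\frac{q^{m-2}-1}{(q-1)(q^{m-1}+1)}\le\frac1q\;.
\end{equation*}
Suppose $gL\cap U=0$.
The space $Y=gL\cap U^\perp$ has dimension at least $2$, and $Q$ vanishes on $L'=Y\oplus U$.
Hence $\dim Y=2$ and $L'$ is a generator.
Since $L'\cap gL=Y$ and $m$ is even, (Q2) puts $L'$, $gL$ and $L$ in the same class.
As $L$ and $L'$ both contain $U$, the spaces $L/U$ and $L'/U$ are equal or intersect trivially.

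These are two-dimensional spaces of singular $2\times2$ matrices.
Any such space consists of the matrices $\vec u\vec w^\top$ with either $\vec w$ fixed or $\vec u$ fixed.
The second kind meets $L/U$ in dimension one, so $L'/U$ is of the first kind.
Because $Y\subseteq gL$ maps onto $L'/U$, the set $Z_{g,i}(S^*)$ contains a full column.
Thus $\cov(S^*)\ge\nu:=1-1/q$.

\emph{Conclusion.}
Apply \cref{prop:lift}(b).
We have
\begin{equation*}
\min(1,\mu/\nu)\le\mu+1/q\le1-1/e+8q^{-1/3}\;,
\end{equation*}
and $8q^{-1/3}<11x^{-1/3}$ leaves room for a small additive error.
This proves the second claim.
The lowest energy level gives \cref{eq:barrier}.
\end{proof}

Since $0<1-1/e-\alpha_r<1/(r+1)!$ for even $r$, \cref{theo:positive,theo:barrier} identify the limit.

\begin{corollary}
If $r=r(k)\to\infty$ and $r=o(\log k)$, then $\rho_r(k)\to1-1/e$.
\end{corollary}

Exactness needs the largest possible degree.

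\begin{corollary}
For $r\ge2$, we have $\rho_r(k)=1$ if and only if $r\ge k$.
\end{corollary}
\begin{proof}
For $r\ge k$, take $c_T=-F(T)$ if $|T|=k$ and $c_T=0$ otherwise.
For $r<k$, let $V=[k]\times\mathbb F_2$.
Let $\Omega$ contain all sets $\{i\}\times\mathbb F_2$, and the set $\{(i,a_i+1):i\in[k]\}$ for each $\vec a\in\mathbb F_2^k$ of odd weight.
A set of at most $k$ sites has coverage $1$ exactly if it is the graph of a vector of even weight.
Let $G$ consist of the translations of even weight.
Flipping the first coordinate is $r$-local, since any $r$ sites leave some coordinate unused.
Apply \cref{prop:lift}(a) with $\nu=1$ and $\mu=1-1/|\Omega|$, using this flip if $\cov(S)=1$ and the identity otherwise.
\end{proof}

The constructions also bound the usual $k$-medoids cost when the input is a metric instead of a kernel.

\begin{corollary}\label{cor:metric}
On metrics with nonzero distances in $\{1,2\}$, the worst-case ratio of ground state cost to optimal cost is at least $2-1/k$ for \cref{eq:med} with the best $\gamma$.
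As $k\to\infty$, it is at least $3/2-o(1)$ for every equivariant QUBO, and at least $1+1/e-o(1)$ for equivariant formulations of degree $o(\log k)$.
\end{corollary}
\begin{proof}
In place of \cref{prop:embed}, put a site $v$ and a client of $A$ at distance $1$ if $v\in A$, and all other distinct points at distance $2$.
The exchange argument of \cref{theo:med} and the symmetries in \cref{prop:lift} are unchanged.
As $s\to\infty$, the cost divided by $s|\Omega|$ tends to $2-\cov(\W\cap V)$, uniformly in $\W$.
In the three constructions, the optimal coverage tends to $1$, while the coverage of some ground state is in the limit at most $1/k$, $1/2$ and $1-1/e$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The results separate three ways of improving on~\cite{gerlach}.
Tuning $\gamma$ or the bandwidth cannot lift the worst case above $1/k$.
Adapting the kernel to the data lifts it to $1/2$, and no other equivariant QUBO does asymptotically better.
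Couplings of any fixed degree bring it, for large $k$, at most to the greedy constant.

The bound $1/2$ concerns the worst ground state, as is usual when the correctness of a QUBO is defined.
The bound $1-1/e$ does not depend on unlucky ties.
It applies with high probability to any sampler that gives equal probability to codebooks of equal energy, including a Gibbs sampler at any temperature.
Solvers that deliberately distinguish such codebooks are not covered.
Neither are auxiliary variables or sequences of adaptively chosen QUBOs.

The instances are large, high-dimensional and highly symmetric, and their similarities are small.
The kernel bounds are therefore statements about $F$ and not about the ratio of the costs $n-F$; constant cost ratios are given for metrics in \cref{cor:metric}.
They do not predict the behavior on typical data.

Two questions remain.
For fixed $r\ge3$, the asymptotic value of $\rho_r(k)$ is only located between $\alpha_{2\lfloor r/2\rfloor}$ and $1-1/e$.
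We also do not know whether degree $O(\log k)$ suffices to exceed $1-1/e$ by a constant.

\section{Conclusion}
\label{sec:conclusion}

We determined how far the connection between density matching and kernel $k$-medoids can be taken with one bit per data point.
With a suitable data-dependent kernel, KDE-VQ retains half of the optimal similarity, and asymptotically no equivariant QUBO guarantees more.
To improve on the greedy constant, an equivariant formulation needs additional variables or a degree that grows at least logarithmically with the codebook size.

\end{document}
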